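# Exploiting Unreliable Omissions: Learning Decision Trees When the Blocker Reveals Too Much

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao, Greiner and Hancock proved that decision trees are PAC learnable in polynomial time when each training record shows exactly the attributes that the target tree tested. This paper extends their theorem to records that show much more. We allow any blocker that always shows the tested attributes, never alters a value, and hides at least one of any $k+1$ untested attributes with probability at least $\gamma$. Its choices may depend on the instance and be arbitrarily correlated across attributes.

For targets with $s$ leaves over $n$ attributes, we efficiently learn a tree with at most $2^k s$ leaves from $O((2^k s\ln n+\ln\frac1\delta)/(\gamma\epsilon))$ records. The earlier theorem is the case $k=0$, $\gamma=1$. For targets of rank $r$, we learn a tree in time polynomial in $(k+1)^r$, and a decision list in time polynomial in $\binom{k+r}{r}$. Both times are also polynomial in $n$, $s$, $1/\gamma$, $1/\epsilon$ and $\ln\frac1\delta$. For statistical query learners, which include these last two, the dependence on $\binom{k+r}{r}$ is optimal up to a polynomial.

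## Introduction

A physician who follows a fixed diagnostic tree seldom orders only the tests that the tree calls for. Some tests come in panels, and some are run out of habit or caution. Her files therefore contain the tests that decided each case, mixed with others that played no part. They do not say which tests are which, or in what order they were consulted.

If the files contained only the deciding tests, her procedure would be easy to learn. Rao, Greiner and Hancock [RGH94, Theorem 1] show that $O(\frac s\epsilon\ln\frac n\delta)$ such records suffice to find, in polynomial time, an accurate tree no larger than the size-$s$ target. If the files contained every test, we would be back in the standard PAC model, where the best known running time is $n^{O(\log s)}$ [EH89].

This paper covers the range between these cases, assuming that the deciding tests are always recorded and that recorded values are correct. We describe the physician by two numbers. Roughly, $k$ counts the needless tests that she may insist on for a given patient, and $\gamma$ bounds from below her chance of skipping any other needless test.

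The two numbers have very different costs. The cost of $\gamma$ is only a factor $1/\gamma$ in the sample size. For example, *one* blank per record, placed at random off the path, makes decision trees learnable in polynomial time under every distribution. The cost of $k$ is polynomial in $\binom{k+r}{r}$, where $r\le\log_2 s$ is the rank of the tree, and statistical query learners cannot avoid it. For trees with $n$ leaves, these learners can thus achieve polynomial complexity exactly when $k=O(\log n)$.

**Motivation and Related Work:** The blocking model comes from [RGH94], as does the observation that an attribute which is never blocked can serve as the root. That paper also proposes stochastically imperfect blockers. Greiner, Grove and Kogan [GGK97] develop the model for trees and DNF formulae, and treat blockers that occasionally show a superfluous value or drop a required one. We claim no priority for the idea of degrading the blocker, or for lightly degraded special cases of our Theorem 1. Our subject is blockers that may show nearly every superfluous value, in correlated and instance-dependent ways. We know of no earlier bound that interpolates between [RGH94] and [EH89]. Restriction access [DRWY12] is another model in which trees are efficiently learnable, but there the learner receives simplified copies of the target itself.

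We borrow several tools. Our second algorithm uses the recursion on rank of Ehrenfeucht and Haussler [EH89]. Our third uses Rivest's covering method for decision lists [Riv87], with Blum's observation that a tree of rank $r$ has a leaf at depth at most $r$ [Blu92]. Used directly, these tools search among all $n$ attributes. The new ingredient is a rule that makes most splits without searching, together with a weight function showing that such splits rarely fragment the target's leaves. The lower bounds adapt the parity argument of [BFJ+94] and the replication argument of [BDS16].

## Framework

**Standard Model of Learning:** Instances $x\in\{0,1\}^n$, with $n\ge2$, are drawn independently from an arbitrary unknown distribution $P$. They are labeled by a target decision tree $c$, which tests no attribute twice on a path. We write $|c|$ for its number of leaves. We write $\pi(x)$ for the set of attributes that $c$ tests on $x$, and $\pi(\ell)$ for the set tested on the way to a leaf $\ell$.

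**Definition 1 (PAC learning [Val84])** *An algorithm* PAC learns *$c$ if, for every $P$ and all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ it returns a hypothesis $h$ with $\Pr_{x\sim P}[h(x)\ne c(x)]\le\epsilon$.*

A *term* is a conjunction of literals. A *decision list* is a sequence of rules "if $t$ then $y$", where $t$ is a term and $y$ a label. It applies the first rule whose term is satisfied.

To *prune* a tree to a nonempty set of its leaves, delete every node that leads to none of them, and bypass every node left with one child. An instance that reached a retained leaf still reaches it.

The *rank* of a leaf is 0. A node whose children have ranks $a$ and $b$ has rank $\max(a,b)$ if $a\ne b$, and rank $a+1$ otherwise [EH89]. Thus rank never increases along a path, and every internal node has a child of strictly smaller rank. By induction, pruning cannot increase the rank of a tree, and the rank of $c$ is at most $\log_2|c|$.

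**Model of "Unreliable Blocking":** A *blocker* $\beta$ is a randomized map that replaces some entries of an instance by $*$ and leaves the rest unchanged. It acts independently on each draw. The learner sees only the *record* $\langle\beta(x),c(x)\rangle$, but its hypothesis is judged on complete instances. A record *shows* an attribute if that attribute is unblocked. It *shows* a term if it displays all of the term's literals, and *contradicts* the term if it displays the negation of one.

**Definition 2 ($(k,\gamma)$-blocker)** *Let $0\le k\le n$ and $0<\gamma\le1$. A blocker is a* $(k,\gamma)$-blocker *for $c$ if, for every instance $x$:*

1. *it never blocks an attribute in $\pi(x)$; and*
2. *for every set $I$ of $k+1$ attributes outside $\pi(x)$, it blocks some member of $I$ with probability at least $\gamma$.*

By the first condition, only superfluous values are hidden. Here are some examples.

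| Treatment of the attributes off the path | $(k,\gamma)$ |
|---|---|
| Hide all of them, as in [RGH94, Theorem 1] | $(0,1)$ |
| Hide each independently with probability $\gamma$ | $(0,\gamma)$ |
| Hide all with probability $\gamma$, and otherwise none | $(0,\gamma)$ |
| Hide one, chosen uniformly | $(0,1/n)$ |
| Show up to $k$, chosen adversarially for each instance | $(k,1)$ |
| Hide none, as in the standard model | $(n,1)$ |

The learner does not know $\beta$. It is given $k$ and $\gamma$, a bound $s\ge\max(2,|c|)$, and an integer bound $r$ on the rank of $c$ with $1\le r\le\log_2 s$. It may always take $r=\lfloor\log_2 s\rfloor$.

## Results for Decision Trees

We start with a simple algorithm that is efficient for logarithmic $k$. We then reduce the dependence on $k$ in two stages, and finish with lower bounds.

**Few Extra Tests:** SplitAndPrune (Figure 1) splits on attributes that are never blocked, as BuildDT does in [RGH94]. With an unreliable blocker, some of these attributes are unblocked only by luck, so the tree can grow large. We show that a few of its leaves nevertheless hold almost all the records.

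```
Algorithm SplitAndPrune: TreeType
  Draw m = ⌈ (8/(γε)) · [ 2^(k+1) s ln(n+3) + ln(2/δ) ] ⌉ records
  Let T be a single leaf holding all of them
  While some leaf of T holds records with different labels
     Split it on any attribute that all of its records show
        and that takes both values among them
  Give each leaf the label of its records
  Choose the fewest leaves that together hold at least (1 − ε/2)m records
  Return( T pruned to those leaves )
End SplitAndPrune
```
Figure 1: Learning a tree when $k$ is small

**Theorem 1** *Under any $(k,\gamma)$-blocker and any distribution, with probability at least $1-\delta$,* SplitAndPrune *returns a tree with error at most $\epsilon$ and at most $2^k|c|$ leaves. It uses*
$$m=O\!\left(\frac{2^k s\ln n+\ln(2/\delta)}{\gamma\,\epsilon}\right)$$
*records and $O(mn^2)$ time.*

*Proof.* A split is always available. Records with different labels come from at least two leaves of $c$, and the attribute at the lowest common ancestor of all their leaves qualifies. The tree $T$ has depth at most $n$, and each level takes $O(mn)$ time.

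For each leaf $\ell$ of $c$, form an unlabeled tree $T_\ell$ from $T$ as follows. Fix the attributes in $\pi(\ell)$ to their values on the path to $\ell$, bypass the nodes that test them, and cut the result off at depth $k+1$. Call a sampled instance of $\ell$ *deep* if it reaches depth $k+1$ in $T_\ell$. A binary tree has at most $2^k$ leaves of depth at most $k$. Hence the instances that are not deep occupy at most $2^k|c|$ leaves of $T$.

The record of a deep instance shows all $k+1$ attributes on its path in $T_\ell$, and these lie outside $\pi(\ell)$. Condition on the $m$ instances, and fix a candidate for the family $(T_\ell)_\ell$. This determines which instances are deep. If $q$ of them are, the candidate can be the actual family with probability at most $(1-\gamma)^q$. There are at most $(n+1)^{2^{k+1}s}$ candidates. So, with probability at least $1-\delta/2$, the number of deep instances is at most
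$$\frac{2^{k+1}s\ln(n+1)+\ln(2/\delta)}{\gamma}\;\le\;\frac{\epsilon m}{2}.$$
In that event the returned tree has at most $2^k|c|$ leaves. By construction, it misclassifies at most $\epsilon m/2$ sampled instances.

Writing trees in preorder shows that at most $(n+3)^{2^{k+1}s}$ trees have $2^ks$ or fewer leaves. By the Chernoff bound, a fixed tree with error above $\epsilon$ misclassifies at most $\epsilon m/2$ sampled instances with probability at most $e^{-\epsilon m/8}$. A union bound adds at most $\delta/2$ to the failure probability. ∎

The bound $s$ need not be known. Try $s=2,4,8,\dots$ with confidence parameter $\delta/s$, and stop when the output has at most $2^ks$ leaves. The last paragraph of the proof applies to every guess, and the rest applies once $s\ge|c|$. With probability at least $1-\delta$, this gives the same error and size from $O(\frac{2^k|c|}{\gamma\epsilon}\ln\frac n\delta)$ records. Setting $k=0$ and $\gamma=1$ recovers [RGH94, Theorem 1].

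**Many Extra Tests:** To avoid the factor $2^k$, the learner must search for good attributes. There may be $n$ candidates at each step, so it must also make most splits without searching. Two kinds of split turn out to be cheap: one that sends very little probability to one side, and one chosen at random from many candidates.

Our next two algorithms share the following setup. Each specifies numbers $p\in(0,1]$ and $H\ge1$, and sets
$$M=\left\lceil\frac{40n^2H^2}{\epsilon}\right\rceil,\qquad \tau=\frac{\epsilon}{10M},\qquad \xi=\frac{p^2\gamma\tau}{4M}.$$
For a set $E$ of records, $\Pr[E]$ is the probability that a fresh record lies in $E$. The algorithms see the data only through estimates $\mathrm{Est}[E]$ that are within $\xi$ of $\Pr[E]$. They are therefore *statistical query* algorithms [Kea98].

We will show that, for any accurate estimates, a run aborts with probability at most $1/2$ and otherwise returns a hypothesis with error at most $\epsilon$. It then suffices to make $\lceil\log_2(2/\delta)\rceil$ runs. By Hoeffding's inequality, $Q$ estimates can all be made accurate, with probability $1-\delta/2$, from $O(Q\xi^{-2}\ln(Q/\delta))$ fresh records.

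Suppose that $\Pr[E]\le\mu$ for a known *mass bound* $\mu\ge\tau$. Call attribute $i$ *lopsided* if $\mathrm{Est}[E,\,x_i=b]\le p^2\mu/2$ for some $b\in\{0,1\}$, and *balanced* otherwise.

- If $i$ is lopsided, fix such a $b$, and set $\mu_{i,b}=p^2\mu$ and $\mu_{i,1-b}=\mu$.
- If $i$ is balanced, set $\mu_{i,0}=\mu_{i,1}=(1-p^2/4)\mu$.

In either case, $\Pr[E,\,x_i=b]\le\mu_{i,b}$ for both values of $b$. Indeed, $\xi\le p^2\mu/4$. So the small side of a lopsided attribute has probability at most $p^2\mu$, and each side of a balanced attribute has probability above $p^2\mu/4$. The definitions also give
$$\text{lopsided: }\sqrt{\mu_{i,0}}+\sqrt{\mu_{i,1}}=(1+p)\sqrt\mu;\qquad\text{balanced: }\sqrt{\mu_{i,b}}\le(1-p^2/8)\sqrt\mu. \tag{1}$$

Each algorithm grows a search tree by *expanding* nodes, each at most once, and aborts at its $M$th expansion. A search node $v$ has a term $t_v$, a set $Z_v$ of examined attributes that includes those of $t_v$, a budget $j_v\ge0$, and a mass bound $\mu_v$. A leaf $\ell$ of $c$ is *viable* at $v$ if its path is consistent with $t_v$ and $|Z_v\setminus\pi(\ell)|\le k$. The analysis gives each node a nonnegative weight, fixed when the node is created.

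**Lemma 1** *A run aborts with probability at most $1/2$ if the following hold:*

1. *The root has weight at most $H$, and only nodes of depth less than $n$ are expanded.*
2. *Every expanded node has weight at least $\sqrt\tau$.*
3. *Given the history before a node is expanded, the expected total weight of its children is at most its own weight.*

*Proof.* Let $W_d$ be the total weight of all nodes ever created at depth $d$. Summing condition 3 over the expansions at depth $d$ gives $\mathbb E\,W_{d+1}\le\mathbb E\,W_d$, so $\mathbb E\,W_d\le H$ for all $d$. The expected number of expansions is therefore at most $nH/\sqrt\tau=nH\sqrt{10M/\epsilon}\le M/2$. Apply Markov's inequality. ∎

TryTree (Figure 2) uses
$$p=\frac1{k+1},\qquad K=\frac8{p^3},\qquad H=3s^8(k+1)^{5r},$$
and starts with the call TryTree(true, $r$, 1). It resorts to the search of [EH89] only when there are fewer than $K$ candidates, all balanced.

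```
Algorithm TryTree( t: term, j: budget, μ: mass bound ): TreeType or Fail
     /* E is the set of records that show t. Join(i, T_0, T_1) is the tree
        with root x_i and subtrees T_0, T_1; it is Fail if either one is. */
  1. If Est[E, label ≠ y] ≤ 2τ for some y, Return( leaf labeled y )
     /* Otherwise this call is expanded. */
  2. Let U = { i not in t : Est[E, x_i = *] ≤ ξ }
  3. If U has a lopsided member, or |U| ≥ K, then
        Let i be a lopsided member of U if there is one,
           and otherwise a uniformly random member of U
        For b = 0, 1:  T_b = TryTree( t ∧ (x_i = b), j, μ_{i,b} )
        Return( Join(i, T_0, T_1) )
  4. If j ≥ 1 then, for each i ∈ U and b ∈ {0,1}
        T_b = TryTree( t ∧ (x_i = b), j − 1, μ_{i,b} )           /* trial */
        If T_b ≠ Fail then
           T_{1−b} = TryTree( t ∧ (x_i = 1−b), j, μ_{i,1−b} )    /* final */
           Return( Join(i, T_0, T_1) )
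  5. Return( Fail )
End TryTree
```
Figure 2: Learning a tree for arbitrary $k$

**Theorem 2** *Under any $(k,\gamma)$-blocker, trees with at most $s$ leaves and rank at most $r$ are PAC learnable, with decision trees as hypotheses, in time polynomial in $(k+1)^r$, $n$, $s$, $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* The search nodes are the calls. Let $Z_v$ be the union of the sets $U$ computed at the proper ancestors of $v$. By induction, every call has $\Pr[E]\le\mu$, and every expanded call has $\Pr[E]>\tau$. A run makes $O(MK)$ calls with $O(n)$ estimates each, which gives the time bound.

*The first call does not return Fail.* Consider the instance–record pairs of positive probability whose records show $t$. Let $\rho(t)$ be the rank of $c$ pruned to the leaves that these pairs reach, or 0 if there are no such pairs. Adding literals to $t$ cannot increase $\rho(t)$. We show, by downward induction on the length of $t$, that a call with $\rho(t)\le j$ does not return Fail.

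If $\rho(t)=0$, as it is when $t$ has $n$ literals, the call returns at step 1. Otherwise, let $i$ be the attribute at the root of the pruned tree. All the pairs show $i$, and both values occur, so $i\in U$. For some $b$ we have $\rho(t\wedge(x_i=b))\le j-1$. By induction, no call in step 3 fails. In step 4, some trial succeeds, and so does the final call.

*The returned tree is accurate.* Suppose it misclassifies $x$, and follow the record of $x$ down the tree. Either the record stops at an internal node whose attribute it blocks, or it reaches a leaf with the wrong label. These events have probability at most $2\xi$ per internal node and $3\tau$ per leaf. There are at most $M$ of each, so the error is at most $M(2\xi+3\tau)\le\epsilon$.

*Every expanded node $v$ has a viable leaf.* Suppose not. Then every $x$ satisfying $t_v$ has at least $k+1$ attributes in $Z_v\setminus\pi(x)$. Such instances have total probability above $\tau$. So, with probability above $\gamma\tau$, the instance satisfies $t_v$ and its record blocks a member of $Z_v$.

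For such a record, take the highest ancestor $u$ whose set $U$ contains a blocked attribute $i$. The record shows $t_u$ and blocks $i$. Each of the at most $n^2$ pairs $(u,i)$ accounts for probability at most $2\xi$. Since $2n^2\xi\le\gamma\tau$, this is a contradiction.

*The run seldom aborts.* Let $A=16K/p^2=128(k+1)^5$. Let $e(v,\ell)$ count the attributes of $t_v$ outside $\pi(\ell)$. Give $v$ the weight
$$\sum_{\ell\text{ viable at }v}\sqrt{\mu_v}\;A^{j_v}\,(1+p)^{k-e(v,\ell)}.$$
Since $2^r\le s$, the root has weight at most $3sA^r\le H$. A call of depth $n$ returns at step 1. An expanded node has a viable leaf and $\mu_v>\tau$, so its weight is at least $\sqrt\tau$.

It remains to check condition 3 of Lemma 1. A leaf that is viable at a child is viable at the parent. So fix a leaf $\ell$ that is viable at $v$, and consider the ratio of its total contribution at the children to its contribution at $v$. In a split on $i\in\pi(\ell)$, only one child is consistent with $\ell$. In a split on $i\notin\pi(\ell)$, both are, and $e$ rises by one. We apply (1) in each of three cases.

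- *Lopsided split.* The ratio is at most 1 if $i\in\pi(\ell)$, and at most $(1+p)/(1+p)=1$ otherwise.
- *Random split.* If $|U\setminus\pi(\ell)|>k$, then $\ell$ is viable at neither child. Otherwise $i\notin\pi(\ell)$ with probability at most $k/K\le p^2/8$. The expected ratio is then at most $(1-p^2/8)(1+p^2/8)\le1$.
- *Step 4.* The trials contribute at most $2K/A=p^2/8$ in total, and the final call contributes at most $1-p^2/8$.

Lemma 1 completes the proof. ∎

At $k=n$, Theorem 2 gives the $n^{O(\log s)}$ bound of [EH89]. For polynomial-size trees, polylogarithmic $k$ and inverse-polynomial $\gamma$ and $\epsilon$, it gives time $n^{O(\log\log n)}$.

**The Right Dependence on $k$:** TryTree pays for the *order* in which it guesses attributes. GrowList (Figure 3) avoids this cost by examining each attribute at most once along a branch, and either splitting on it or skipping it for good. A branch may take at most $r$ optional splits. Randomly forced splits limit how often it is offered the choice. With $N=\binom{k+r}{r}$, the parameters are
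$$p=\frac r{k+r},\qquad H=s^4N^5.$$

```
Algorithm GrowList: DecisionList
  Let R be the set of all possible records, and L the empty list
  Create a root node with (t, Z, j, μ) = (true, ∅, r, 1)
     /* R_v always denotes the members of the current R that show t_v. */
  Repeat until the root is retired
     If Est[R_v, label ≠ y] ≤ 2τ for some unretired v and some y, then
        Append "if t_v then y" to L;  remove R_v from R;  retire v
     Else                                                     /* expand */
        Choose an unretired childless v and an attribute i ∉ Z_v
           with Est[R_v, x_i = *] ≤ ξ
        Discard from R the members of R_v that block i
        If i is lopsided for (R_v, μ_v), or a fresh coin
           with heads probability p shows heads, then         /* forced */
           For b = 0, 1: add child ( t_v ∧ (x_i = b), Z_v ∪ {i}, j_v, μ_{i,b} )
        Else                                                  /* optional */
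           Add the "skip" child ( t_v, Z_v ∪ {i}, j_v, μ_v )
           If j_v ≥ 1 then, for b = 0, 1:
              add child ( t_v ∧ (x_i = b), Z_v ∪ {i}, j_v − 1, μ_{i,b} )
  Return( L )
End GrowList
```
Figure 3: Learning a decision list for arbitrary $k$

**Theorem 3** *Under any $(k,\gamma)$-blocker, trees with at most $s$ leaves and rank at most $r$ are PAC learnable, with decision lists as hypotheses, in time polynomial in $\binom{k+r}{r}$, $n$, $s$, $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$. The learner needs only statistical queries whose number and inverse tolerance obey the same bound.*

*Proof.* The set $R$ is stored as the list of removals made so far. A run creates at most $3M$ nodes and has $O(M)$ rounds, each with $O(Mn)$ estimates. Since $1/p\le N$, the resource bounds follow.

The set $R$ only shrinks, so $\Pr[R_v]\le\mu_v$ always holds. When $v$ is chosen for expansion, it has just failed the retirement test, so $\mu_v\ge\Pr[R_v]>\tau$. The discarding step maintains the following invariant.

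> (I) For every node $v$, each record in $R$ either contradicts $t_v$, or shows $t_v$ and every attribute in $Z_v$.

In particular, once a term has been appended to $L$, every record left in $R$ contradicts it.

*Some step is always available.* Call an instance–record pair *live* if it has positive probability and its record is in $R$. If no pair is live, the root can be retired. Otherwise, walk down $c$ from its root. If the live pairs that reach a node all go to one child, follow them. If they go to both children, call the node a *fork* and move to a child of strictly smaller rank. The walk passes at most $r$ forks and ends at a leaf $\ell$ reached by some live pair $a$. Let $D$ be the set of attributes tested at these forks.

Now walk down the search tree. At a node expanded on attribute $i$, take the skip child if the expansion was optional and $i\notin D$. Otherwise take the split child that agrees with $a$. The record of $a$ shows $i$, since it was not discarded. The required child exists, since $|D|\le r$ and no attribute is examined twice on a branch. We arrive at a childless node $v$ such that $R_v$ contains the record of $a$, so $v$ is unretired. Moreover, every attribute in $D\cap Z_v$ occurs in $t_v$.

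If all live pairs with records in $R_v$ reach $\ell$, then $v$ can be retired. Otherwise, take the highest node on the path to $\ell$ at which one of them leaves that path, and let $i$ be its attribute. This node is a fork, so $i\in D$. All of these pairs reach it, so $\Pr[R_v,\,x_i=*]=0$. Both values of $i$ occur in $R_v$, so $i$ does not occur in $t_v$, and hence $i\notin Z_v$. Thus $v$ can be expanded on $i$.

*The returned list is accurate.* When the root is retired, every record has been either discarded or removed by a retirement. A record removed when $v$ is retired shows $t_v$ and contradicts all earlier terms of $L$. Its instance is therefore classified by the rule for $v$. Each rule contributes error at most $3\tau$, and each expansion discards probability at most $2\xi$. The total error is at most $9M\tau+2M\xi\le\epsilon$.

*Every expanded node $v$ has a viable leaf.* Consider the moment when $v$ is chosen. Let $G$ be the set of instances that satisfy $t_v$ and no term of $L$. Every record in $R_v$ comes from an instance in $G$, so $P(G)>\tau$.

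If no leaf is viable, then with probability above $\gamma\tau$ the instance lies in $G$ and its record blocks a member of $Z_v$. By (I), such a record is not in $R$. It shows no term of $L$, so it was not removed by a retirement. It must have been discarded. But the discarded records have total probability at most $2M\xi\le\gamma\tau$, a contradiction.

*The run seldom aborts.* Let $A=8/p^3$ and $\lambda=1+2p$. Give $v$ the weight
$$\sum_{\ell\text{ viable at }v}\sqrt{\mu_v}\;A^{j_v}\,\lambda^{\,k-|Z_v\setminus\pi(\ell)|}.$$
An expanded node has depth $|Z_v|<n$ and weight at least $\sqrt\tau$. For the root, note that $p^{-r}\le N$ and $pk=r(1-p)\le r\ln(1/p)$. Its weight is therefore at most
$$s\,8^r\,p^{-3r}e^{2pk}\;\le\;s^4p^{-5r}\;\le\;H.$$

As before, fix a leaf $\ell$ that is viable at $v$, and compare its total contribution at the children with its contribution at $v$. By (1), the ratio is bounded as follows.

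| Expansion on $i$ | $i\in\pi(\ell)$ | $i\notin\pi(\ell)$ |
|---|---|---|
| Lopsided | $1$ | $(1+p)/\lambda$ |
| Balanced and forced (probability $p$) | $1-p^2/8$ | $2/\lambda$ |
| Balanced and optional (probability $1-p$) | $1+p^3/8$ | $(1+p^3/4)/\lambda$ |

Both entries of the first row are at most 1. For a balanced attribute, the expected ratios in the two columns are at most
$$p\Big(1-\frac{p^2}8\Big)+(1-p)\Big(1+\frac{p^3}8\Big)\le1
\qquad\text{and}\qquad
\frac{2p+(1-p)(1+p^3/4)}{1+2p}\le1.$$
Lemma 1 completes the proof. ∎

Since $N\le\min\{2^ks,\,(k+1)^r\}$, this running time is, up to a polynomial, never worse than those of Theorems 1 and 2. It can be better than both. Take $s=n$ and $k=\log n\log\log n$, with the other parameters constant. The earlier bounds are then $n^{O(\log\log n)}$, while Theorem 3 gives $n^{O(\log\log\log n)}$.

**Limits of the Model:** We now consider the dependence on $N$, the factor $1/\gamma$, and the requirement that the path be shown. A general statistical query is a function from records to $[-1,1]$, whose expectation is returned to within a tolerance $\xi$. A *$(\log n)$-junta* is a function of at most $\log_2 n$ unknown attributes.

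**Theorem 4**

1. *Let $n\ge k+r$ and $s=2^r$. Suppose a learner sees the data only through $Q$ statistical queries of tolerance $\xi$. Suppose that, under the uniform distribution, it achieves error at most $1/4$ with probability at least $1/2$, for every rank-$r$ tree with $s$ leaves and every $(k,1)$-blocker. Then $Q/\xi^2\ge\frac12\binom{k+r}{r}-4$.*
2. *Suppose that, for $\epsilon=\delta=1/20$, trees are learnable under all $(0,\gamma)$-blockers in time polynomial in $n$, $s$ and $1/\gamma$, from at most $q(n,s)\gamma^{-a}$ records, where $q$ is a polynomial and $a<1$ is a constant. Then trees are learnable from complete examples in polynomial time, with $\epsilon=\delta=1/10$.*
3. *Weaken condition 1 of Definition 2 to require only that, on the support of $P$, the unblocked values determine the label. If trees are then learnable for $k=0$ in time polynomial in $n$, $s$, $1/\gamma$, $1/\epsilon$ and $1/\delta$, then $(\log n)$-juntas are PAC learnable from complete examples in polynomial time.*

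*Proof.* (1) Let the blocker show exactly the first $k+r$ attributes, whose values we call $z$. Let the target be the complete tree for the parity of an $r$-subset $S$ of these attributes. For each of the $N$ choices of $S$, this is a $(k,1)$-blocker.

Write labels as $y=\pm1$. A query has the form $f(z)+y\,g(z)$ with $|g|\le1$. Its expectation is $\mathbb E f+\hat g(S)$, where $\hat g(S)$ is a Fourier coefficient. Let the oracle answer $\mathbb E f$ whenever this is within the tolerance.

Fix the learner's coins, and consider the run in which every answer is $\mathbb E f$. By Parseval's identity, each answer is invalid for at most $\xi^{-2}$ sets $S$, and the final hypothesis has error at most $1/4$ for at most 4 sets. So the learner succeeds on at most $Q/\xi^2+4$ targets. Averaging over its coins gives $Q/\xi^2+4\ge N/2$.

(2) Take $\gamma=(20q)^{-1/(1-a)}$, which is inverse polynomial. Use the blocker that hides everything off the path with probability $\gamma$, and otherwise hides nothing. The chance that any of the learner's records contains a blank is at most $q\gamma^{1-a}=1/20$. Running the learner on complete examples therefore raises its failure probability by at most $1/20$.

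(3) Replace each attribute by three equal copies. Let the new target read all copies of the relevant attributes and apply the junta to their majorities. This is a tree with at most $n^3$ leaves. Blocking one of the $3n$ attributes, chosen uniformly, leaves the label determined. It also satisfies condition 2 with $k=0$ and $\gamma=1/(3n)$. Such records can be generated from complete examples without knowing the target. ∎

Vardi [Var26] shows that neither $n$-leaf trees nor $(\log n)$-juntas are learnable from complete examples in polynomial time, even improperly and with $\epsilon=\delta=1/10$. His assumption is that, for some fixed rational $\alpha\in(1/2,1)$, learning with errors in dimension $d$ has no $2^{O(d^\alpha)}$-time distinguisher. Under that assumption, the learners described in parts 2 and 3 do not exist.

Part 1 needs no such assumption. Take $s=n=2^r$ and $k\le n-r$. Then $N\ge(1+k/r)^r$, which is superpolynomial in $n$ when $k=\omega(\log n)$. Larger $k$ only enlarges the class of blockers. Together with Theorem 3, this gives the threshold stated in the introduction.

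## Summary

Omitted tests can help a learner even when they are omitted rarely and inconsistently, provided that the tests on the path are always recorded. For $(k,\gamma)$-blockers, the theorem of [RGH94] holds with a factor $2^k/\gamma$ in the sample size and a factor $2^k$ in the size of the tree. For larger $k$, the dependence of the running time on $k$ can be reduced to a polynomial in $(k+1)^r$ with tree hypotheses, and in $\binom{k+r}{r}$ with decision lists. The last bound is optimal, up to a polynomial, among statistical query learners. We have not optimized the degrees of these polynomials, and we leave open whether tree hypotheses can achieve the $\binom{k+r}{r}$ bound.
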